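# How Many Preference Models Does Mistake-Counting Elicitation Need? Bounds with Exponent Linear in the Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escamocher, Pourkhajouei, Toffano, Viappiani and Wilson elicit preferences by counting the mistakes of each model in a fixed finite pool. Their algorithm stops when the models within a margin $\kappa$ of the lowest count share a best alternative. Its guarantees assume that some model reproduces the user's whole ranking, which can take order $n^{2(p-1)}$ models for $n$ alternatives and $p$ criteria. We study, for fixed $p$, how far this can be relaxed. Suppose we require only that some model agree with the user on the queries actually asked. Then, in the worst case, $\Omega(n^{\lfloor (p-1)/3\rfloor})$ models are needed for any constant probability of success, whatever the pool and the query strategy. Conversely, $\lceil n^{p/2+\sqrt{5p}}\rceil$ models suffice for a simple strategy, even with noisy answers. We also construct instances on which both query methods of Escamocher et al. fail for every $\kappa$, with an error-free user and at least $n^{p/48}$ models sampled from that user's own population.

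*Keywords:* Preference elicitation, Lower bounds, Comparison trees, User preference models

## 1. Introduction

### 1.1. Motivation

The method of Escamocher et al. [1] is fast because it replaces the space of weights vectors by a finite pool, chosen before the interaction starts. Every answer is checked against every model in the pool, so the size of the pool governs the work per query.

The theory in [1] assumes that the pool contains a model equivalent to the user, whereas the experiments use a few thousand random models. One might hope that a pool of size polynomial in $n$, with an exponent independent of $p$, would do. After all, there are only $n$ possible recommendations. We show that this hope fails in two precise senses.

### 1.2. Finite Sets of Models

Sampled models also appear in Bayesian elicitation [2]. Cover [3] counted the rankings that linear utilities induce; with $p$ criteria there are $O(n^{2(p-1)})$, and this order is attained. That is the best general bound we know of for the assumption in [1], and the obvious lower bound is one model per possibly optimal alternative. The same count underlies the query bounds of Jamieson and Nowak [4].

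Our question concerns the number of leaves of a comparison tree, rather than its depth. Grigoriev, Karpinski and Yao [5] proved exponential size bounds for trees that always find the maximum of $n$ unrestricted numbers. Here the utilities lie in a space of fixed dimension, and errors are allowed.

We borrow two ideas. Multiplying a quadratic by rapidly growing scales, so that comparisons reveal almost nothing, comes from Kane, Lovett, Moran and Zhang [6, Section 4.2.1]. Our upper bound uses the sampling argument of Clarkson and Shor [7].

### 1.3. Our Contribution

Call a run *covered* if some model in the pool agrees with the user on every query asked. Throughout, $p$ is fixed and $n$ grows.

- **Theorem 1.** On some instances, a correct and covered run requires $\Omega(n^{\lfloor (p-1)/3\rfloor})$ models, for every procedure and every pool. When $\kappa=0$, the bound applies to accuracy itself, provided each query separates two plausible models.
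- **Theorem 2.** On every instance, $\lceil n^{p/2+\sqrt{5p}}\rceil$ models give a correct and covered run with probability $1-o(1)$, for a suitable query method and margin.
- **Theorem 3.** On some instances with $p\ge9$, both query methods of [1] almost always fail with a sampled pool of a certain size at least $n^{p/48}$. This holds for an error-free user and all margins.

Thus, for large $p$, the exponent $2(p-1)$ can be divided by about four, but not by more than about six.

Section 2 gives the setting. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses what remains open.

## 2. Problem Setting

### 2.1. Utility function

Let $A\subset\mathbb R^p$ be the set of alternatives. A *model* is a vector $w$ in the probability simplex $\mathcal W$, and gives $\alpha$ the utility $w\cdot\alpha$. As in [1], the models considered have no ties. The best alternative for a model is its *top*.

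The user $w^*$, whose top is $\alpha^*$, is drawn from a distribution called the *population*. The *pool* $\mathcal W'$ is a list of $N$ models, independent of the user. It is *sampled* if its members are independent draws from the population.

**Lemma 1.** *Suppose finitely many rankings of a set are induced by utilities $u(\alpha,\xi)$ that are affine in a parameter $\xi\in\mathbb R^D$. Then they can be realised by models with any number $p\ge D+1$ of criteria.*

**Proof:** Pad the parameters with zeros to dimension $p-1$, and enclose them in a simplex with vertices $\xi^1,\dots,\xi^p$. Give $\alpha$ the value $u(\alpha,\xi^i)$ on criterion $i$, and use barycentric coordinates as weights. □

### 2.2. Queries and user model

A query is a pair of alternatives. Its *winner* is the one that $w^*$ prefers. The user reports the loser instead with probability $\rho\in[0,1/2)$, independently each time. Implied constants may depend on $p$ and $\rho$.

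### 2.3. Structure of the algorithm

Let $\mathit{mistakes}(w)$ count the received answers that $w$ contradicts, and let $\mu$ be its minimum over the pool. Let $\mathcal W^k_{min}$ consist of the pool models with at most $\mu+k$ mistakes, and let $A^k$ be the set of their tops. The models in $\mathcal W^\kappa_{min}$ are *plausible*. The algorithm of [1] stops when $A^\kappa$ has one element, and recommends it.

Both query methods of [1] take their two alternatives from $A^k$, for the least $k$ with $|A^k|>1$. When $k=0$:

- Method 1 (Max Preference Points) takes the two most frequent tops in $\mathcal W^0_{min}$.
- Method 2 (Best Split) takes the pair that divides $\mathcal W^0_{min}$ most evenly.

We use no other property of these methods.

### 2.4. Covered runs

The assumption in [1] makes every run covered. What the correctness argument draws from it is a pool model with the same mistake count as $w^*$, and a covering model provides this. Some such requirement is needed in a lower bound for arbitrary strategies, since a strategy can bypass the pool.

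**Example 1.** Let $\rho=0$ and $\kappa\ge n$, and take one model for each possibly optimal alternative. Find $\alpha^*$ in $n-1$ queries, then compare it repeatedly with every other alternative. The model with top $\alpha^*$ stays plausible, and all the others drop out. The recommendation is correct, but the models played no part in finding it.

## 3. A Lower Bound for Every Query Strategy

We arrange the alternatives in columns, each hiding one *peak*. The heights of the peaks reveal the best column only gradually, so a successful procedure must locate $d$ peaks. Their positions are the values of a random polynomial with $d$ coefficients. A successful run therefore determines that polynomial, and one model can cover only one such run.

### 3.1. The construction

Fix $d\ge1$ and $h\ge1$, and put
$$m=2^h,\qquad B=\lfloor n/m^{d+1}\rfloor,\qquad J=Bm^d,\qquad M=J^2+2.$$
The alternatives are the pairs $(c,j)$ with $0\le c<m$ and $0\le j<J$. Number them $\iota=1,\dots,mJ$; this is the *default order*. Identify a column $c$ with its $h$ binary digits $c_1,\dots,c_h$, and put $y_c=\sum_i c_i4^{-i}$.

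A user consists of a uniformly random column $x$ and an independent polynomial $P$ of degree less than $d$. The $d$ coefficients of $P$ are independent and uniform in $\{0,\dots,B-1\}$. The utility of $(c,j)$ is
$$-(y_c-y_x)^2-M^{\iota(c,j)}\bigl(j-P(c)\bigr)^2 .$$
After dropping the common term $-y_x^2$, this is affine in $y_x$, the $d$ coefficients of $P$, and the $2d-1$ coefficients of $P^2$. By Lemma 1, any $p\ge3d+1$ criteria suffice.

Since $0\le P(c)<J$, each column contains one peak $(c,P(c))$. Let $\ell(c)$ be the length of the common prefix of $c$ and $x$.

**Lemma 2.**

1. *Peaks beat non-peaks, and among non-peaks the earlier in the default order wins. The top is $(x,P(x))$.*
2. *The set of columns whose peaks beat the peak of $c$ depends on $x$ only through $\ell(c)$.*
3. *Any $r\le d$ given distinct alternatives are all peaks with probability at most $B^{-r}$.*

**Proof:** (1) Peaks have utility in $(-1,0]$. A non-peak numbered $\iota$ has utility in $(-M^{\iota+1},-M^\iota]$.

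(2) If $\ell(c)=\ell<h$, then $|y_c-y_x|$ lies between $\frac23 4^{-\ell-1}$ and $\frac43 4^{-\ell-1}$. So a column with a longer common prefix is closer to $x$. The columns with the same $\ell$ all lie on one side of $y_x$, determined by $c_{\ell+1}$. Finally, $c$ and $\ell$ determine the first $\ell+1$ digits of $x$, and hence which columns have a longer or an equal common prefix. If $\ell(c)=h$, the set is empty.

(3) The probability is zero if two of the alternatives share a column. Otherwise, fix the highest $d-r$ coefficients of $P$. The $r$ prescribed values determine the others. □

### 3.2. Marks and collisions

Consider any procedure for asking queries and making a recommendation. Condition on the pool, the procedure's random choices, and the sequence of times at which the user errs. All of these are independent of $(x,P)$. The procedure becomes a deterministic tree that branches on the winners of its queries.

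Along a run, *mark* the winner of a query if the loser is already marked or precedes the winner in the default order. By Lemma 2(1) and induction, marked alternatives are peaks. The marks can be read from the path in the tree.

A *collision* is a query between two peaks that are both unmarked when it is asked. The *opening* of a run consists of its queries up to and including the one that produces mark number $d-1$. If that mark never appears, the opening is the whole run. For $d=1$ it is empty.

**Lemma 3.** *The opening contains a collision with probability at most $d\,m^{d^2}/B$.*

**Proof:** Suppose the first collision is in the opening and is between $\alpha$ and $\beta$, with $\alpha$ earlier in the default order. Let $S$ be the set marked before it, so that $r=|S|\le d-2$.

Consider the ranking that puts $S$ first, ordered by the distance of $y_c$ from $y_x$, and everything else after it in the default order. This ranking gives the correct winner of every earlier query:

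- If both alternatives are in $S$, both are peaks and are ordered correctly.
- If exactly one is in $S$, it won. Otherwise the other alternative is a peak, and either it became marked or the query was an earlier collision.
- If neither is in $S$, the earlier one in the default order won, since otherwise the winner became marked.

Hence $x$ and $S$ determine the path up to the collision.

On this path, the collision is the first query that pairs $\beta$ with an unmarked alternative preceding it in the default order. Indeed, in any earlier such query the partner would be a non-peak, so $\beta$ would have won and been marked. Thus $\alpha$ is a function of $(x,S,\beta)$.

Fix $x$ and $r$. There are at most $(mJ)^{r+1}$ choices of $(S,\beta)$, and each requires $r+2\le d$ specified alternatives to be peaks. By Lemma 2(3), the total probability is at most
$$\sum_{r=0}^{d-2}(m^{d+1}B)^{r+1}B^{-r-2}\le d\,m^{d^2}/B.\qquad\square$$

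**Lemma 4.** *For fixed $P$, at most $(h+2)^{d-1}$ different collision-free openings occur as $x$ varies.*

**Proof:** The winner of a query containing at most one peak is determined by $P$. In a collision-free opening, a query between two peaks contains a marked one, say in column $c$. By Lemma 2(2), its winner is determined by $P$ and $\ell(c)$.

By induction on the queries, the opening is therefore determined by the list of values $\ell(c)$ of the marked columns, in order of marking. This list has at most $d-1$ entries, each with $h+1$ possible values. □

### 3.3. The size of the pool

**Theorem 1.** *Fix $p\ge4$ and $\delta>0$, and let $d=\lfloor(p-1)/3\rfloor$. There is $c_0>0$ such that, for all large $n$, some set of at most $n$ alternatives with $p$ criteria and some population have the following properties. For every pool of $N\le c_0n^d$ models and every $\rho\in[0,1/2)$:*

1. *For every procedure, the probability that the run is covered and recommends $\alpha^*$ is at most $\delta$.*
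2. *With $\kappa=0$, the algorithm of [1] recommends $\alpha^*$ with probability at most $\delta$, under every method that asks only queries on which two plausible models differ. This includes Methods 1 and 2.*

**Proof:** Use the construction and the conditioning above. Each pool model follows one path in the tree, so covered runs end in a set of at most $N$ leaves.

In (2), every received answer agrees with some plausible model, so $\mu$ stays zero. Some pool model therefore agrees with all the received answers. Since the error times are fixed, each model again determines one path, and there are again at most $N$ relevant leaves.

A run that ends in one of these leaves and recommends $\alpha^*$ falls into one of three cases.

(a) Its opening contains a collision. Lemma 3 bounds the probability.

(b) Its opening is collision-free, and either marks $\alpha^*$ or is the whole run. An opening names at most $d$ alternatives, as marks or as the recommendation. By Lemma 4, for each $P$ this case arises for at most $d(h+2)^{d-1}$ of the $2^h$ values of $x$.

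(c) Its opening has $d-1$ marks, all different from the recommendation. The leaf then names $d$ distinct alternatives that must all be peaks. By Lemma 2(3), each leaf contributes at most $B^{-d}$.

The total probability is at most
$$\frac{d\,m^{d^2}}{B}+\frac{d(h+2)^{d-1}}{2^h}+\frac{N}{B^d}.$$
Choose $h$ so that the second term is at most $\delta/3$, and put $c_0=(\delta/3)(2m^{d+1})^{-d}$. For large $n$, the other two terms are also at most $\delta/3$. Averaging over the conditioning completes the proof. □

The procedure may know the population, and the pool may be designed for it. By averaging, for each procedure and way of choosing the pool, the bound also holds for some individual user.

## 4. Query Selection with a Smaller Pool

List $A$ in uniformly random order $\alpha_1,\dots,\alpha_n$. The *scan* of a model compares each of $\alpha_2,\dots,\alpha_n$ in turn with the best alternative seen so far. We identify a scan with its sequence of queries and outcomes.

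**Scan method.** Follow the scans of the plausible models for as long as they coincide, and ask the first query on which they differ.

Such a query exists until the algorithm stops, because equal scans give equal tops. The pool now needs to reproduce only the user's scan, and there are few likely scans.

### 4.1. Counting scans

Put $D=p-1\ge1$. The following is the Clarkson–Shor bound [7]; we recall its proof to include degenerate arrangements.

**Lemma 5.** *Consider at most $n$ affine functions on $\mathbb R^D$, and let $1\le L\le n$. The points at which none vanishes and at most $L$ are positive have $O((nL)^{D/2})$ distinct sign patterns.*

**Proof:** We may assume there are at least $D$ functions. Choose one point for each pattern, and perturb the functions into general position without changing their signs at these points. Each relevant cell has a vertex at which at most $L$ functions are positive. Each vertex belongs to $2^D$ cells.

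Keep each function independently with probability $1/(L+1)$, and form the polyhedron on which all kept functions are non-positive. Each relevant vertex is a vertex of this polyhedron with probability at least $(L+1)^{-D}/e$. By the upper bound theorem [8], a polyhedron in $\mathbb R^D$ with $s$ facets has $O(1+s^{\lfloor D/2\rfloor})$ vertices. The expected number of vertices is thus $O((n/L)^{D/2})$, and there are $O(L^D(n/L)^{D/2})$ relevant vertices. □

**Lemma 6.** *To each ordering of $A$ one can assign a family of at most $n^{D/2+\sqrt{5D}+o(1)}$ scans, so that the scan of any fixed model belongs to the family with probability $1-O(1/\log n)$.*

**Proof:** Put $R=\lceil\sqrt{5D}\rceil$ and $t_r=\lfloor n^{r/R}\rfloor$ for $0\le r\le R$. For a model $w$, let $b_r$ be its best alternative among $\alpha_1,\dots,\alpha_{t_r}$. Let $U$ consist of the $\alpha_i$ such that $t_{r-1}<i\le t_r$ for some $r\ge1$ and $w$ prefers $\alpha_i$ to $b_{r-1}$.

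Such an $\alpha_i$ belongs to $U$ with probability $1/(t_{r-1}+1)$, so $\mathrm E|U|\le Rn^{1/R}$. Put $L=\lceil n^{1/R}\ln n\rceil$, and let the family consist of the scans of all models with $|U|\le L$. Markov's inequality gives the stated probability.

The set $U$ and its ranking under $w$ determine the scan. Indeed, $\alpha_i$ beats all its predecessors, for $i\ge2$, exactly when it belongs to $U$ and beats all earlier members of $U$.

It remains to count these data.

- There are at most $\prod_{r=1}^{R-1}t_r\le n^{(R-1)/2}$ choices of $b_1,\dots,b_{R-1}$.
- Given these, $U$ records the signs of $n-1$ fixed affine functions on the affine hull of $\mathcal W$. Lemma 5 leaves $O((nL)^{D/2})$ choices.
- Given $U$, its ranking is determined by a cell of an arrangement of at most $L^2$ hyperplanes. This leaves $O(L^{2D})$ choices.

The product is $n^{E+o(1)}$, where
$$E=\frac D2+\frac{R-1}2+\frac{5D}{2R}\le\frac D2+\sqrt{5D}.\qquad\square$$

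### 4.2. Correctness with noisy answers

**Theorem 2.** *Fix $p\ge2$ and $\rho\in[0,1/2)$. Put $N=\lceil n^{p/2+\sqrt{5p}}\rceil$ and $\kappa=\lceil\ln(Nn)/\ln((1-\rho)/\rho)\rceil$, with $\kappa=0$ if $\rho=0$. For any $n$ alternatives and any population, use the scan method with a sampled pool of size $N$. With probability $1-o(1)$, uniformly over instances, the run is covered and recommends $\alpha^*$ after $O(n\log n)$ queries.*

*The same holds for every individual user, with a pool of at most $N$ models constructed from $A$ and the random ordering.*

**Proof:** Fix the ordering, and let $Z$ be the size of the family in Lemma 6. If $q_s$ is the population probability of scan $s$, then the user's scan lies in the family but is missing from the pool with probability
$$\sum_s q_s(1-q_s)^N\le Z/N=o(1).$$
For the constructed pool, take one model for each scan in the family. In both cases, with probability $1-o(1)$ some pool model $v$ has the user's scan. Condition on an ordering, a pool and a user for which this holds.

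Suppose first that $\rho>0$. For a pool model $w$, put $X_w=\mathit{mistakes}(w)-\mathit{mistakes}(w^*)$. Let $K_w$ count the queries so far on which $w$ and $w^*$ differ. At each such query, $X_w$ rises by one with probability $1-\rho$ and otherwise falls by one.

Put $\theta=\rho/(1-\rho)$ and $\gamma=2\sqrt{\rho(1-\rho)}<1$. Both $\theta^{X_w}$ and $\theta^{X_w/2}\gamma^{-K_w}$ are non-negative martingales starting at one. By Ville's inequality [9], such a martingale ever reaches $a$ with probability at most $1/a$. Hence
$$\Pr[X_w<-\kappa\text{ at some time}]\le\theta^{\kappa+1},$$
$$\Pr[K_w\ge\tau\text{ and }X_w\le\kappa\text{ at some time}]\le\theta^{-\kappa/2}\gamma^\tau .$$
Both bounds are at most $1/(Nn)$ for a suitable integer $\tau=O(\log n)$. So, with probability at least $1-2/n$, neither event occurs for any pool model. If $\rho=0$, neither occurs when $\tau=1$.

Assume that neither occurs. While $v$ is plausible, each query asked belongs to the user's scan, so $X_v=0$. As $X_w\ge-\kappa$ for all $w$, the model $v$ remains plausible after the answer. By induction, it is always plausible and it covers the run.

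Once a query has been asked $\tau$ times, every model that differs from $v$ on it has $X_w>\kappa$ from then on. That query is never asked again. The algorithm therefore stops within $(n-1)\tau$ queries and recommends the top of $v$, which is $\alpha^*$. □

## 5. Analysis of Max Preference Points and Best Split

Theorem 1 leaves open whether a large margin could rescue Methods 1 and 2 on runs that are not covered. We now give instances on which no margin helps. Some alternatives, called *probes*, lead the methods to learn $d\log_2B$ irrelevant bits. Others, called *guards*, then prevent the best alternative from ever being asked about.

### 5.1. The construction

Fix $d\ge1$. Let $B$ be a large power of two, and put
$$n=B^8,\qquad \lambda=B^7,\qquad N=\lambda B^d,\qquad \varepsilon=B^{-3}.$$
A *context* is a vector $x\in\{0,\dots,B-1\}^d$. Number its bits coordinate by coordinate, most significant first. The alternatives are as follows.

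- There is a *guard* $g_{i,s}$ for each coordinate $i$ and value $s$. It is *high* if $x_i=s$, and *low* otherwise.
- There are *twin probes* $a_{i,I,0}$ and $a_{i,I,1}$ for each coordinate $i$ and dyadic interval $I\subseteq\{0,\dots,B-1\}$ with $|I|\ge2$. Their *level* is the number of the bit that divides $I$ into its lower half (half 0) and upper half (half 1).
- There is one alternative $\zeta$. All remaining alternatives are *ordinary*.

The *base ranking* of a context is, from best to worst:

1. the high guards, with larger coordinates first;
2. $\zeta$, followed by the ordinary alternatives in a fixed order;
3. the pairs of twins in a fixed order, with higher levels first, where $a_{i,I,0}$ precedes its twin exactly when $x_i$ is below the midpoint of $I$;
4. the low guards in lexicographic order.

The model $(x,t)$ is obtained by moving the alternative $t$ to the top. In the population, $x$ is uniform. Given $x$, the top is:

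- the probe $a_{i,I,e}$ of level $j$, with probability $(4dB^2-2j-e)\varepsilon$, provided $x_i$ is in half $e$ of $I$;
- the $k$th guard in lexicographic order, with probability $(k+1)\varepsilon$, provided it is low;
- $\zeta$, with probability $\varepsilon$;
- otherwise, a uniformly random ordinary alternative.

The first three cases have total probability $O((\log B)/B)$. A probe is a top only if it already beats its twin, so the context alone decides every query between twins.

**Lemma 7.** *These rankings can be realised with any $p\ge6d+3$ criteria.*

**Proof:** Put $Q=n^6$ and $z_i=Q^{x_i}$. We define positive costs $F_x$, with lower cost preferred. Give $\zeta$ and the ordinary alternatives constant costs, and set
$$F_x(g_{i,s})=\gamma_i+\Gamma_{i,s}(z_i-Q^s)^2,$$
$$F_x(a_{i,I,0})=\Lambda_{i,I}\,z_i\,Q^{-\mathrm{mid}(I)},\qquad F_x(a_{i,I,1})=\Lambda_{i,I}.$$
Midpoints are half-integers, so the costs of twins differ by a factor of at least $n^3$, in the required direction. Choose the constants from best to worst, each sufficiently large. Then in every context, each cost in the base ranking exceeds $n^2$ times the preceding one.

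Number the alternatives by $\iota$. The utility $-F_x(\alpha)(\iota(\alpha)-\iota(t))^2$ puts $t$ first and preserves the order of the rest. It is linear in the products of $\{1,z_i,z_i^2:1\le i\le d\}$ with $\{1,\iota(t),\iota(t)^2\}$. There are $6d+2$ non-constant products, so Lemma 1 applies. □

Sample the pool, and write the user as $(x^*,\alpha^*)$. With probability $1-o(1)$, both of the following hold.

**(G1)** The number of pool models with any given context, or any given context and top, is within $\lambda\varepsilon/10$ of its expectation.

**(G2)** The alternative $\alpha^*$ is ordinary, and is not the top of any pool model with context $x^*$.

For (G1), there are polynomially many binomial counts, each with mean at most $\lambda$. By the Chernoff bound, each fails with probability at most $2e^{-B/300}$. For (G2), given (G1) there are at most $2\lambda$ pool models with context $x^*$. Each ordinary top has conditional probability at most $2/n$, and $\lambda/n\to0$.

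From now on assume (G1), (G2) and $\rho=0$. By (G1), every possible non-ordinary top occurs in the pool in every context that allows it.

### 5.2. Both methods first learn the context

**Lemma 8.** *Each method begins with a sequence of queries involving only probes, after which every model with context different from $x^*$ has made a mistake.*

**Proof:** During these queries $\mu=0$, and $A^0$ contains $\zeta$ and a low guard, so the algorithm does not stop. We normalise counts by dividing by $\lambda$ times the number of contexts still possible. By (G1), the normalised count of each top has error at most $\varepsilon/10$.

*Method 1.* Suppose the twins on the user's path have been asked at levels below $j$. Inductively, $\mathcal W^0_{min}$ consists of the pool models that share the first $j-1$ context bits with the user, except those whose top is a probe that has lost.

Call the probability assigned to a probe in Section 5.1 its *weight*. Weights decrease by at least $\varepsilon$ along the order of $(j,e)$, and exceed $3dB^2\varepsilon$. The expected normalised counts are:

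- its full weight, for the winner at level $j-1$;
- half their weights, for the two twins at level $j$ on the user's path;
- at most half its weight, for a probe of higher level;
- zero for every other probe, and at most $(dB+1)\varepsilon$ for a non-probe.

So, if $j>1$, the method compares the previous winner with the level-$j$ twin that has $e=0$. The latter wins, which removes only the models whose top is the previous winner. The method then compares the two level-$j$ twins, and learns bit $j$.

*Method 2.* Inductively, $\mathcal W^0_{min}$ consists of all pool models whose contexts lie in a box $I_1\times\dots\times I_d$ of dyadic intervals containing $x^*$. Suppose that some $|I_i|\ge2$.

For a query, let $q$ be the population probability of one answer, conditional on the box. By (G1), the normalised absolute difference between its two sides is within $3\varepsilon/10$ of $|2q-1|$. The twins of any current interval $I_i$ with $|I_i|\ge2$ belong to $A^0$ and have $q=1/2$. It suffices to show that every other query has $|2q-1|\ge\varepsilon$.

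For other twins, $|2q-1|\ge1/B$. For a non-twin pair without a guard, the base order is independent of the context, so $|2q-1|=1-o(1)$.

Otherwise, let $g$ be the lexicographically last guard in the pair, and let $y$ be the other alternative. The base ranking prefers $g$ exactly when $g$ is high. This has probability $0$ or $1/|I_i|$, where $i$ is the coordinate of $g$. Unless this probability is $1/2$, we have $|2q-1|\ge1/2-o(1)$.

If it is $1/2$, then $|2q-1|=|r-r'|$. Here $r\in[2\varepsilon,(dB+1)\varepsilon]$ is the probability that $g$ is the top when it is low, and $r'$ is the probability that $y$ is the top given that $g$ is high. If $y$ is not a probe, then $r'\le r-\varepsilon$. If $y$ is a probe, then either $r'=0$ or $r'\ge3dB\varepsilon\ge r+\varepsilon$.

Thus Method 2 halves one of the current intervals, and continues until the box is $\{x^*\}$. □

### 5.3. No margin repairs the error

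**Theorem 3.** *Fix $p\ge9$ and let $d=\lfloor(p-3)/6\rfloor$. For infinitely many $n$, there are $n$ alternatives with $p$ criteria and a population with the following property. Take an error-free user and a sampled pool of size $N=n^{(d+7)/8}\ge n^{p/48}$. With probability $1-o(1)$, Methods 1 and 2 both recommend a wrong alternative for every $\kappa\ge0$, however ties are broken.*

**Proof:** Call an alternative *superior* if the user prefers it to $\zeta$. The superior alternatives are $\alpha^*$ and the user's high guards. By (G2) and the construction, no pool model with context $x^*$ has a superior top.

We show by induction that no query contains a superior alternative. This holds for the queries of Lemma 8. Suppose it holds up to some later point. The pool model $(x^*,\zeta)$ then has no mistakes, so $\mu=0$.

Let $v=(x,t)$ be a pool model with a superior top. Choose $i$ with $x_i\ne x_i^*$, and put $g=g_{i,x_i}$. This guard is high for $v$ and low for the user, and $u=(x^*,g)$ belongs to the pool.

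Every mistake of $u$ is a query in which $g$ lost to a non-superior alternative $y$. We claim that $v$ also prefers $g$ to $y$. Since $y\ne t$, this is immediate unless $y$ is a high guard $g_{j,x_j}$ of $v$. In that case both guards are low for the user, who prefers $y$, so $j<i$. High guards are ranked in the opposite order, which proves the claim.

By Lemma 8, $v$ has also made a mistake on a query between probes. Hence
$$\mathit{mistakes}(v)>\mathit{mistakes}(u).$$
Both $\zeta$ and $g$ belong to $A^{\mathit{mistakes}(u)}$. The least $k$ with $|A^k|>1$ is therefore at most $\mathit{mistakes}(u)$, and $v\notin\mathcal W^k_{min}$. As $v$ was arbitrary, $A^k$ contains no superior alternative. This completes the induction.

Consequently, $(x^*,\zeta)$ never makes a mistake. Each query gives a mistake to every model whose top is the loser, so no alternative loses more than $\kappa+1$ times. The algorithm stops and recommends $\zeta\ne\alpha^*$. □

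For $d\ge2$, the expected number of pool models with top $\alpha^*$ tends to infinity. The failure is thus an instance of the second issue raised in [1, Section 4]: the right alternative is represented, but only by models that disagree with the user elsewhere.

## 6. Conclusions and Discussion

For fixed $p$, the pool needed for correct and covered runs has worst-case size $n^{\Theta(p)}$. The exponent lies between $\lfloor(p-1)/3\rfloor$ and $p/2+\sqrt{5p}$. The same bounds hold for plain accuracy when the user is error-free, $\kappa=0$, and queries separate plausible models. For the two methods of [1], a larger margin does not remove the linear dependence of the exponent on $p$.

We have not determined the leading constant between $1/3$ and $1/2$, and we have not tried to optimise the constant in Theorem 3. The scan method saves models but may ask many queries, so Theorem 2 is a statement about pool size only.

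Our hard instances use specially chosen populations and utilities on very different scales. They do not contradict the good results on the random instances of [1]. They do show that guarantees for small fixed pools need further assumptions about the instance. Another option, suggested in [1], is to change the pool during the interaction, and our lower bounds do not apply to it.

## References

[1] G. Escamocher, S. Pourkhajouei, F. Toffano, P. Viappiani, N. Wilson, Interactive preference elicitation under noisy preference models: an efficient non-Bayesian approach. Extended version of a paper by the last four authors in ECSQARU 2023, LNCS 14294, pp. 308–321.

[2] P. Viappiani, C. Boutilier, On the equivalence of optimal recommendation sets and myopically optimal query sets, Artificial Intelligence 286 (2020) 103328.

[3] T. M. Cover, The number of linearly inducible orderings of points in d-space, SIAM Journal on Applied Mathematics 15 (1967) 434–439.

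[4] K. G. Jamieson, R. D. Nowak, Active ranking using pairwise comparisons, in: NIPS, 2011. arXiv:1109.3701.

[5] D. Grigoriev, M. Karpinski, A. C. Yao, An exponential lower bound on the size of algebraic decision trees for MAX, ECCC Report TR95-057, 1995.

[6] D. M. Kane, S. Lovett, S. Moran, J. Zhang, Active classification with comparison queries, in: FOCS, 2017. arXiv:1704.03564.

[7] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, Discrete & Computational Geometry 4 (1989) 387–421.

[8] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[9] J. Ville, Étude critique de la notion de collectif, Gauthier-Villars, Paris, 1939.
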